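\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumption}[proposition]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\Pp}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\T}{\mathbb T}
\newcommand{\Hh}{\mathbb H}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{Quenched mean-field limits for critical non-linear Hawkes processes on a dense Erd\H{o}s--R\'enyi graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider a non-linear Hawkes process on the directed Erd\H{o}s--R\'enyi graph with $N$ vertices, loops allowed, and fixed edge probability $q\in(0,1)$. Vertices are excitatory or inhibitory with equal probability, and interactions are scaled by $N^{-1/2}$. The kernel is $\mathcal C^1_b$, and the transfer function is bounded, positive at zero and has a Lipschitz square root. We determine the mean-field limit on bounded time intervals, a problem left open by Stiefel, and we do so conditionally on the graph. The input of a vertex has a common part, which solves a stochastic equation in a Gaussian environment, and an individual part, which is conditionally Gaussian. Asymptotically, the graph enters only through explicit polynomial statistics indexed by rooted trees, and these converge to independent standard normal variables. If the kernel is positive and the transfer function is non-decreasing and not constant, no finite set of these statistics suffices.
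\end{abstract}

{\footnotesize\noindent\emph{AMS subject classification.} {\tt 60G55} (Primary), {\tt 60F05, 60K37} (Secondary).\\
\emph{Keywords and phrases.} Hawkes process; balanced network; quenched limit; common noise; rooted trees.}

\section{Introduction}
Non-linear Hawkes processes are a standard model for networks of spiking neurons. Two features of such networks are frozen in time. Only a fraction $q$ of the possible synapses is present, and each neuron acts on all of its targets with the same sign. When interactions are scaled by $1/N$, the limiting intensity is deterministic, both on the complete graph \cite{DFH} and on dense random graphs \cite{AN,St}. If both signs are equally likely, the input vanishes in this limit, and the natural scaling is $N^{-1/2}$. Following \cite{St}, we call this the critical case.

On the complete graph, the critical limit was found by Pfaffelhuber, Rotter and Stiefel \cite{PRS}; see Erny \cite{Er} for general weights and rates of convergence. All vertices then share one intensity, and the disorder survives as a single normal variable. Diffusive limits with different intensities are known when the sign is drawn anew at each spike \cite{ELL}. For frozen signs and $q<1$, the problem is posed in \cite[Section 3.2]{St}. The obstacle described there is that the drift of the input is itself a fluctuation of order $N^{-1/2}$ of the intensities, so a central limit theorem seems to be needed before any law of large numbers is available. Simulations in \cite{St} also show different drifts at two vertices with the same total synaptic weight. This led Stiefel to expect a dependence on higher powers of the adjacency matrix, combined with the signs and the non-linearity.

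We solve this problem for every fixed $q\in(0,1)$, on bounded time intervals and under the assumptions of \cite{St}. Theorem~\ref{T1} constructs the limit. Theorem~\ref{T2} proves convergence, first averaged over the graph and then for a given graph. It shows that the law of the process, given the graph, is asymptotically an explicit function of certain graph statistics indexed by rooted trees. Paths give the powers of the signed, centred adjacency matrix, and branching points account for the non-linearity. Corollary~\ref{cor} computes the weight of each tree. It also shows that all paths matter when the kernel is positive and the transfer function is non-decreasing and not constant.

Our weight matrix is of the type studied by Rajan and Abbott \cite{RA}: a centred random matrix plus a rank-one matrix of norm of order $\sqrt N$. Matrices of this kind can have outlying eigenvalues which remain random in the limit \cite{Tao}. For firing-rate networks with such weights, coherent activity has been studied by methods of theoretical physics \cite{GPTW,LS,HF,SBJP}. The closest of these works is that of Hayakawa and Fukai \cite{HF}. They derive heuristically a mean-field theory in which a random common input is driven by microscopic fluctuations, for a network with freshly drawn weights. The density \eqref{eq:dens} below is a counterpart of their description. The rigorous versions \cite{BG,DLZ,Tou} of dynamical mean-field theory \cite{SCS} concern diffusions whose weights have mean zero or of order $1/N$, and there the empirical measure has a deterministic limit.

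As in \cite{BG}, we average a Girsanov density over the incoming weights of each vertex. We regard these weights as hidden variables. The signed sum of their posterior densities is a martingale with bounded second moment, and the critical drift is a linear functional of it. This replaces the missing central limit theorem. The limit is then identified in the spirit of conditionally Gaussian filtering \cite{LiS}. To keep track of the graph, we reveal noisy versions of the tree statistics before the dynamics starts, and we compare two runs on the same graph. The use of trees and Hermite polynomials is taken from the analysis of message passing algorithms \cite{BLM,JP}.

\section{Model and assumptions}
Fix $T>0$. Let $\mathcal D$ be the Skorohod space of c\`adl\`ag paths on $[0,T]$ starting at $0$, let $\mathcal C$ be the subspace of continuous paths, and put $|y|_t=\sup_{s\le t}|y_s|$. We view a point process as a random finite counting measure $z$ on $[0,T]$, with the weak topology, and write $z_t=z([0,t])$. Spaces of sequences carry the product topology.

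\begin{assumption}[Critical mean-field setting]\label{ass}\leavevmode
\begin{enumerate}
\item The variables $(V_{ji})_{j,i\le N}$ are independent and Bernoulli with fixed parameter $q\in(0,1)$. The edge $j\to i$ is present if $V_{ji}=1$, and $j=i$ is allowed.
\item The signs $U_1,\dots,U_N$ are independent, uniform on $\{-1,1\}$ and independent of $V$.
\item The function $h:\mathbb R\to[0,\infty)$ is bounded, $\sqrt h$ is Lipschitz, and $h(0)>0$. The kernel $\varphi$ belongs to $\mathcal C^1_b([0,\infty))$.
\end{enumerate}
\end{assumption}

\noindent
In particular $h$ is Lipschitz. The condition $h(0)>0$ only excludes the case in which no vertex ever fires. We write $\bar h=\sup h$.

\begin{definition}[Critical Hawkes process]
Given $(U,V)$, let $Z^{N,1},\dots,Z^{N,N}$ be point processes without common jumps such that $Z^{N,i}$ has intensity $h(I^{N,i}_t)$, where
\[
I^{N,i}_t=\frac1{\sqrt N}\sum_{j=1}^NU_jV_{ji}\int_0^{t-}\varphi(t-s)\,dZ^{N,j}_s .
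\]
\end{definition}

Put $\sigma=\sqrt{q(1-q)}$ and $\xi_{ji}=(V_{ji}-q)/\sigma$. The common input and the individual inputs are
\[
X^N=\frac1{\sqrt N}\sum_jU_jZ^{N,j},\qquad Y^{N,i}=\frac1{\sqrt N}\sum_jU_j\xi_{ji}Z^{N,j}.
\]
For $x,y\in\mathcal D$ define
\[
(\Phi y)_t=\varphi(0)y_{t-}+\int_0^t\varphi'(t-s)y_s\,ds,\qquad G(x,y)_t=h\big(\Phi(qx+\sigma y)_t\big).
\]
Integration by parts gives $I^{N,i}=\Phi(qX^N+\sigma Y^{N,i})$, so vertex $i$ fires at rate $G(X^N,Y^{N,i})$.

Let $\T$ be the set of finite unlabelled rooted trees, and $\T_k$ the set of those with at most $k$ vertices. For $\tau,\theta\in\T$, let $n_\tau(\theta)$ be the number of children of the root of $\tau$ whose subtree is $\theta$. Let $H_0,H_1,\dots$ be the Hermite polynomials, normalized to be orthonormal for the standard normal law, and set
\[
P_\tau(a)=\prod_{\theta\in\T}H_{n_\tau(\theta)}(a_\theta),\qquad a\in\mathbb R^\T .
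\]
The polynomial $P_\tau$ involves only trees smaller than $\tau$. The map $\tau\mapsto n_\tau$ is a bijection onto the finitely supported functions $\T\to\mathbb N_0$. Hence $(P_\tau)_{\tau\in\T}$ is an orthonormal basis of $L^2(\mathbb R^\T)$ under the standard Gaussian product measure.

\begin{definition}[Tree statistics]
By induction on the size of $\tau$, define
\begin{equation}\label{eq:stat}
\alpha^{N,i}_\tau=\frac1{\sqrt N}\sum_jU_j\xi_{ji}P_\tau(\alpha^{N,j}),\qquad
w^N_\tau=\frac1{\sqrt N}\sum_jU_jP_\tau(\alpha^{N,j}).
\end{equation}
\end{definition}

\begin{remark}
These are polynomials in $(U,V)$ which do not depend on $h$ or $\varphi$. For the one-point tree $\bullet$, the total rescaled weight arriving at $i$ is $qw^N_\bullet+\sigma\alpha^{N,i}_\bullet$. Let $J=N^{-1/2}(U_j\xi_{ji})_{i,j}$. If $\tau$ is the path with $k$ vertices, rooted at one end, then $\alpha^{N,i}_\tau=(J^k\mathbf 1)_i$ and $w^N_\tau=N^{-1/2}U^\top J^{k-1}\mathbf 1$.
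\end{remark}

\section{Results on the mean-field model}
\subsection{The limit system}
An isonormal process over a Hilbert space $\Hh$ is a centred Gaussian family $(W(f))_{f\in\Hh}$ with covariance $\langle f,f'\rangle$. The following definition is motivated by the idea that each vertex $j$ carries a latent variable $\omega_j$. Sums of the form $N^{-1/2}\sum_jU_j\xi_{ji}f(\omega_j)$ should become an isonormal process in $f$, and this process is in turn part of the latent variable of vertex $i$.

\begin{definition}[Vertex space]
A vertex space is a probability space $(\Omega',\Pp')$ with separable $\Hh=L^2(\Pp')$. It carries a Brownian motion $B'$, an independent isonormal process $W'$ over $\Hh$, and independent standard normal variables $(\alpha_\tau)_{\tau\in\T}$ such that
\[
W'(e_\tau)=\alpha_\tau,\qquad\text{where } e_\tau:=P_\tau(\alpha)\in\Hh .
\]
We fix an orthonormal basis $(f_l)_{l\ge1}$ of $\Hh$ which contains all $e_\tau$.
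\end{definition}

In this section we use the following vertex space. Let $\Omega'=\mathbb R^\T\times\Omega_0$, where the first factor carries $\alpha$, and $\Omega_0=\mathcal C\times\mathbb R^{\mathbb N}$ carries $B'$ and a further independent standard normal sequence. Complete $(e_\tau)$ to an orthonormal basis. Let $W'$ map $e_\tau$ to $\alpha_\tau$, and the remaining basis vectors bijectively to the members of that sequence.

For a prescribed common input $x\in\mathcal D$, consider on $\Omega'$ the equation
\begin{equation}\label{eq:Y}
Y^x_t=\int_0^tW'(g^x_s)\,ds+\int_0^t\sqrt{r^x_s}\,dB'_s,\qquad g^x_t=G(x,Y^x)_t,\quad r^x_t=\E'[g^x_t].
\end{equation}
Inside $W'(\cdot)$, the rate $g^x_s$ is regarded as a fixed vector of $\Hh$. Thus $Y^x$ is a Gaussian process. The common input is determined by
\begin{equation}\label{eq:X}
X_t=\int_0^tW(g^X_s)\,ds+\int_0^t\sqrt{r^X_s}\,dB_s .
\end{equation}
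A solution of \eqref{eq:X} consists of a filtered probability space with an isonormal process $W$ over $\Hh$ which is measurable at time $0$, a Brownian motion $B$, and a continuous adapted process $X$. The drift is defined by $W(g^X_t)=\sum_lW(f_l)\langle f_l,g^X_t\rangle$, and the series is required to converge in $L^2([0,T])$ in probability. We identify $W$ with the sequence $(W(f_l))_l$.

\begin{theorem}[The limit equations]\label{T1}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item For each $x\in\mathcal D$, equation \eqref{eq:Y} has a unique solution in $L^2(\Pp';\mathcal C)$. If $x\in\mathcal C$, then $\inf_{t\le T}r^x_t>0$.
\item Equation \eqref{eq:X} has a solution, and the law $\Pp^*$ of $(X,W)$ is unique. Under $\Q$, let $X$ be the strong solution of $dX=\sqrt{r^X}\,dB$, $X_0=0$, and let $W$ be independent of $B$. Then $\Pp^*$ is the law of $(X,W)$ under $R\cdot\Q$, where
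\[
R=\exp\Big(\int_0^TW(u_t)\,dB_t-\frac12\int_0^TW(u_t)^2\,dt\Big),\qquad u_t=\frac{g^X_t}{\sqrt{r^X_t}} .
\]
\item Put $A=\int_0^Tu_t\otimes u_t\,dt$ and $b=\int_0^T(g^X_t/r^X_t)\,dX_t$. The law of $X$ under $\Pp^*$ has density
\begin{equation}\label{eq:dens}
\det(1+A)^{-1/2}\exp\big(\tfrac12\langle b,(1+A)^{-1}b\rangle\big)
\end{equation}
with respect to its law under $\Q$. Under $\Pp^*$ and given $X$, the process $W$ is Gaussian with mean $(1+A)^{-1}b$ and covariance $(1+A)^{-1}$.
\end{enumerate}
\end{theorem}

Let $(X,W)$ have law $\Pp^*$. Let $(W^i,B^i)$, $i\ge1$, be independent copies of $(W',B')$, independent of $(X,W)$. Set
\begin{equation}\label{eq:Yi}
Y^i_t=\int_0^tW^i(g^X_s)\,ds+\int_0^t\sqrt{r^X_s}\,dB^i_s,\qquad I^i=\Phi(qX+\sigma Y^i).
\end{equation}
Given all of this, let the $\bar Z^i$ be independent Poisson processes with intensities $h(I^i)$. Finally put $w_\tau=W(e_\tau)$ and $\alpha^i_\tau=W^i(e_\tau)$. These variables are independent and standard normal.

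\subsection{Convergence for a given graph}
Fix $n\in\mathbb N$ and write
\[
\mathcal X^N=\big(X^N,(Y^{N,i},Z^{N,i})_{i\le n}\big),\qquad \Gamma^N=(w^N,\alpha^{N,1},\dots,\alpha^{N,n}).
\]
Define $\mathcal X$ and $\Gamma$ in the same way from the limit system. For bounded continuous $F$, let $\Pi_kF$ be the expectation of $F(\mathcal X)$ when the variables $W(e_\tau)$ and $W^i(e_\tau)$, $\tau\in\T_k$, $i\le n$, are replaced by prescribed numbers in $R$ and in \eqref{eq:Yi}. It is a function of these finitely many numbers. We write $\Rightarrow$ for convergence in distribution as $N\to\infty$.

\begin{theorem}[Annealed and quenched mean-field limit]\label{T2}
Let Assumption~\ref{ass} hold, and fix $T$ and $n$.
\begin{enumerate}
\item We have $(\Gamma^N,\mathcal X^N)\Rightarrow(\Gamma,\mathcal X)$. Jointly with this, the empirical measure
\[
\mu^N=\frac1N\sum_{i=1}^N\delta_{(\alpha^{N,i},Y^{N,i},Z^{N,i})}
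\]
converges to $\mu^X$, the conditional law of $(\alpha^1,Y^1,\bar Z^1)$ given $X$.
\item For every bounded continuous $F$,
\[
\lim_{k\to\infty}\limsup_{N\to\infty}\E\Big[\Big(\E\big[F(\mathcal X^N)\,\big|\,U,V\big]-\Pi_kF(\Gamma^N)\Big)^2\Big]=0 .
\]
\item The conditional laws converge as random probability measures, jointly with the tree statistics:
\[
\big(\Gamma^N,\mathcal L(\mathcal X^N\mid U,V)\big)\Rightarrow\big(\Gamma,\mathcal L(\mathcal X\mid\Gamma)\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with \cite{PRS} and \cite{St}]
By continuous mapping, the inputs $I^{N,i}$ converge to $I^i$, and the population rate $\frac1N\sum_ih(I^{N,i}_t)$ converges to $r^X_t$. The Brownian terms in \eqref{eq:X} and \eqref{eq:Yi} have the form suggested by the simulations in \cite{St}. If we formally put $q=1$, then $g^X_t$ is the constant $h(I_t)$, and \eqref{eq:X} becomes $dX=w_\bullet h(I)\,dt+\sqrt{h(I)}\,dB$. This is the limit in \cite[Theorem 2]{PRS}, in which only the one-point tree appears.
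\end{remark}

\begin{remark}[Two kinds of Gaussian disorder]
The values of $W$ on the span of the $e_\tau$ are fixed by the graph. Its values on the orthogonal complement are independent in two runs on the same graph; see Section~\ref{ss:final}. They describe spiking noise which has passed through the network and returns as a drift.
\end{remark}

The coefficient of $w_\tau$ in the drift of $X$, and of $\alpha^i_\tau$ in the drift of $Y^i$, is $c_\tau(t)=\langle e_\tau,g^X_t\rangle$. In particular,
\[
\E[Y^i_t\mid X,\Gamma]=\sum_{\tau\in\T}\alpha^i_\tau\int_0^tc_\tau(s)\,ds .
\]
These coefficients satisfy a recursion along the tree.

\begin{corollary}[Tree expansion]\label{cor}
Let Assumption~\ref{ass} hold, and let $\varphi(0)\ne0$.
\begin{enumerate}
\item For $t>0$, the function $h_t(y)=\E[h(I^1_t+y)\mid X]$ is smooth. If the root of $\tau$ has $d$ children, then
\[
c_\tau(t)=h_t^{(d)}(0)\prod_{\theta\in\T}\frac1{\sqrt{n_\tau(\theta)!}}\Big(\sigma\int_0^t\varphi(t-s)c_\theta(s)\,ds\Big)^{n_\tau(\theta)} .
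\]
\item Suppose that $\varphi>0$ and that $h$ is non-decreasing and not constant. Then for every path $\tau$ rooted at one end, $X$ is not independent of $w_\tau$, and $\E[\alpha^i_\tau Y^i_t]>0$ for $t>0$. Consequently $\mathcal L(X\mid\Gamma)$ is not a function of finitely many coordinates of $\Gamma$.
\end{enumerate}
\end{corollary}

The second part covers the example $\varphi(t)=e^{-\lambda t}$, $h=1+\frac2\pi\arctan$ of \cite{St}, and confirms the dependence on higher powers of the adjacency matrix expected there.

\section{Proofs}
Theorem~\ref{T1} is proved in Section~\ref{ss:limit}. Section~\ref{ss:weights} introduces noisy tree statistics, and Section~\ref{ss:reform} describes the graph given these and the spikes. We prove a law of large numbers in Section~\ref{ss:lln} and identify the common input in Section~\ref{ss:common}. Section~\ref{ss:final} concludes.

In order to treat two runs on one graph, we work in slightly greater generality until the end of Section~\ref{ss:common}. The vertex space is arbitrary. The map $\Phi$ is any measurable linear map from $\mathcal D$ to left-continuous functions such that
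\begin{equation}\label{eq:Phi}
|(\Phi y)_t|\le C\sup_{s<t}|y_s|,
\end{equation}
and such that $\Phi y$ is continuous outside a fixed finite set of times whenever $y\in\mathcal C$. The process $Z^i=Z^{N,i}$ has intensity $G(X^N,Y^{N,i})$. Constants $C$ may change from line to line and never depend on $N$. We put $h_0=h(0)/2$.

\subsection{The limit equations}\label{ss:limit}
\begin{lemma}\label{l:fix}\leavevmode
\begin{enumerate}
\item Equation \eqref{eq:Y} has a unique solution in $L^2(\Pp';\mathcal C)$, and
\[
\E'\big[|Y^x-Y^{\tilde x}|_t^2\big]^{1/2}+\|g^x_t-g^{\tilde x}_t\|+\big|\sqrt{r^x_t}-\sqrt{r^{\tilde x}_t}\big|\le C\sup_{s<t}|x_s-\tilde x_s| .
\]
\item Let $y$ be a continuous centred Gaussian process. Given $y$, let $z$ be a Poisson process with intensity $G(x,y)$. If $\E[y_sy_t]=\E[z_sz_t]$ for all $s,t$, then $y$ has the law of $Y^x$.
\item If $x\in\mathcal C$, then $\Pp'(\inf_{t\le T}g^x_t>h_0)>0$.
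\end{enumerate}
\end{lemma}

\begin{proof}
For $Y\in L^2(\Pp';\mathcal C)$, let $\mathcal T_xY$ be the right-hand side of \eqref{eq:Y} computed with $g=G(x,Y)$. Since $\sqrt{r_t}=\|\sqrt{g_t}\|$ and $h$, $\sqrt h$ are Lipschitz,
\[
\|g_t-\tilde g_t\|+|\sqrt{r_t}-\sqrt{\tilde r_t}|\le C\Big(\sup_{s<t}|x_s-\tilde x_s|+\E'\big[|Y-\tilde Y|_t^2\big]^{1/2}\Big).
\]
The isometry of $W'$ and Doob's inequality give
\[
\E'\big[|\mathcal T_xY-\mathcal T_{\tilde x}\tilde Y|_t^2\big]\le C\int_0^t\Big(|x-\tilde x|_s^2+\E'\big[|Y-\tilde Y|_s^2\big]\Big)ds .
\]
Picard iteration and Gronwall's inequality prove 1.

For 2., realize $y$ on the atomless space $\Omega'$ and put $g=G(x,y)$. The process $\mathcal T_xy$ is centred Gaussian with covariance
\[
\int_0^{s\wedge t}\E'[g_u]\,du+\int_0^s\!\!\int_0^t\langle g_u,g_{u'}\rangle\,du'\,du=\E[z_sz_t].
\]
So it has the law of $y$. The same then holds for all iterates $\mathcal T_x^my$, and these converge to $Y^x$.

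For 3., choose $\delta>0$ such that $|qx+\sigma y|_t<\delta$ implies $G(x,y)\ge\frac34h(0)$ on $[0,t]$. Let $\mathcal I$ be the set of $t$ with $\Pp'(|qx+\sigma Y^x|_t<\delta)>0$. It is an interval containing $0$, and it is open in $[0,T]$ by continuity of paths. Suppose that $[0,t)\subset\mathcal I$. Then $r^x>0$ on $[0,t)$, so the Wiener integral in \eqref{eq:Y} has full support among continuous paths on $[0,t]$ starting at $0$. The other term in \eqref{eq:Y} is independent of it, so $Y^x$ has full support too. As $\sigma>0$, we get $t\in\mathcal I$. Hence $\mathcal I=[0,T]$.
\end{proof}

The Picard iterates are measurable in $x$. Hence, for an adapted c\`adl\`ag process $X$, the $\Hh$-valued process $g^X$ is adapted and left-continuous. We always use a $[0,\bar h]$-valued version which is measurable for the product of the predictable $\sigma$-field and that of $\Omega'$.

By Lemma~\ref{l:fix}.1, the equation $dX=\sqrt{r^X}\,dB$ has a bounded, non-anticipating Lipschitz coefficient. It therefore has a pathwise unique strong solution \cite[Theorem IX.2.1]{RY}, and $\Q$ is well defined. Under $\Q$, the series for $W(g^X)$ converges in $L^2$ by independence. Since $\|u_t\|^2\le\bar h$, Jensen's inequality gives
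\begin{equation}\label{eq:nov}
\E_\Q\Big[\exp\Big(\frac12\int_t^{t+\delta}W(u_s)^2ds\Big)\Big]\le(1-\delta\bar h)^{-1/2}\qquad\text{for }\delta<1/\bar h .
\end{equation}
Novikov's condition on each interval of a finite partition makes a stochastic exponential a martingale \cite[Corollary 3.5.14]{KS}. Thus $\E_\Q[R\mid W]=1$. We define $\Pp^*$ as the law of $(X,W)$ under $R\cdot\Q$.

\begin{lemma}\label{l:uniq}
Let $\rho\le T$ be a stopping time. Suppose that $(X,W,B)$ meets all requirements for a solution of \eqref{eq:X}, except that the equation holds only on $[0,\rho]$. Then the total variation distance between the law of $(X,W)$ and $\Pp^*$ is at most $\Pp(\rho<T)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:fix}.3, $\int_0^TW(u_t)^2dt<\infty$ almost surely. Let $\rho_m$ be the minimum of $\rho$ and the first time at which this integral reaches $m$. By Girsanov's theorem, $\hat B=B+\int_0^{\cdot\wedge\rho_m}W(u_t)\,dt$ is a Brownian motion under
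\[
\Q_m=\exp\Big(-\int_0^{\rho_m}W(u_t)\,dB_t-\frac12\int_0^{\rho_m}W(u_t)^2dt\Big)\cdot\Pp .
\]
Under $\Q_m$, the process $W$ is still isonormal, and it is independent of $\hat B$. Let $\hat X$ solve $d\hat X=\sqrt{r^{\hat X}}\,d\hat B$. Then $(\hat X,W,\hat B)$ has law $\Q$ under $\Q_m$, and $\hat X=X$ on $[0,\rho_m]$ by pathwise uniqueness. The drifts $W(g^X)$ and $W(g^{\hat X})$ agree on this interval, being limits of the same partial sums. So on $\{\rho_m=T\}$, the density $d\Pp/d\Q_m$ equals $R$ evaluated at $(\hat X,W,\hat B)$. This gives $\Pp((X,W)\in\cdot\,,\ \rho_m=T)\le\Pp^*(\cdot)$. Let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Part 1 follows from Lemma~\ref{l:fix}. Under $R\cdot\Q$, the process $W$ is isonormal, and \eqref{eq:X} holds with the Brownian motion $B-\int W(u_t)\,dt$. Uniqueness is Lemma~\ref{l:uniq} with $\rho=T$.

For part 3, work under $\Q$. Truncating the expansion in $(f_l)$ shows that $\int W(u_t)\,dB_t=W(b)$. The operator $A$ is non-negative with trace at most $\bar hT$. Given $X$, let $(v_l)$ be an orthonormal eigenbasis of $A$ with eigenvalues $\lambda_l$. Then
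\[
R=\prod_l\exp\big(\langle b,v_l\rangle W(v_l)-\tfrac12\lambda_lW(v_l)^2\big),
\]
and both claims follow by Gaussian integration.
\end{proof}

\subsection{Results on the synaptic weights}\label{ss:weights}
From now on, suppose that the vertex space also carries independent variables $(\zeta_\tau)_{\tau\in\T}$ with the Laplace density $\frac12e^{-|x|}$, independent of $(W',B')$. Let $\zeta^1,\dots,\zeta^N$ be independent copies of this family, independent of $(U,V,Z)$. For $\eta\in(0,1]$, define recursively
\begin{gather*}
\tilde\alpha^{N,i}_\tau=\frac1{\sqrt N}\sum_jU_j\xi_{ji}P_\tau(\tilde\alpha^{N,j}+\eta\zeta^j),\qquad
\tilde w^N_\tau=\frac1{\sqrt N}\sum_jU_jP_\tau(\tilde\alpha^{N,j}),\\
\tilde\alpha_\tau=W'\big(P_\tau(\tilde\alpha+\eta\zeta)\big).
\end{gather*}

\begin{lemma}\label{l:noise}
For each $\tau$, the variables $w^N_\tau$ and $\alpha^{N,i}_\tau$ are bounded in $L^2$. There is a constant $C_\tau$, independent of $N$ and $\eta$, such that each of the following has $L^2$-norm at most $C_\tau\eta$:
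\begin{gather*}
\tilde\alpha^{N,i}_\tau-\alpha^{N,i}_\tau,\qquad \tilde w^N_\tau-w^N_\tau,\qquad P_\tau(\tilde\alpha^{N,i}+\eta\zeta^i)-P_\tau(\tilde\alpha^{N,i}),\\
\tilde\alpha_\tau-\alpha_\tau,\qquad P_\tau(\tilde\alpha)-e_\tau,\qquad P_\tau(\tilde\alpha+\eta\zeta)-e_\tau .
\end{gather*}
\end{lemma}

\begin{proof}
The expressions in the first line are polynomials in $\eta$ which vanish at $\eta=0$. By induction on $\tau$, their coefficients, as well as $w^N_\tau$ and $\alpha^{N,i}_\tau$, are fixed finite linear combinations of sums
\[
N^{-d/2}\sum_{j_1,\dots,j_d}U_{j_1}\cdots U_{j_d}\,\beta_{j_1\dots j_d}.
\]
Here $\beta_{j_1\dots j_d}$ is a product of a bounded number of $\xi$'s and $\zeta$'s, and so is independent of $U$. In the second moment of such a sum, only those $2d$-tuples contribute in which every index occurs at least twice. There are $O(N^d)$ of them, so the second moment is bounded.

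For the second line, suppose that $\tilde\alpha_\theta-\alpha_\theta=O(\eta)$ in $L^2$ for all trees $\theta$ smaller than $\tau$. These differences are centred Gaussian, so the bound holds in every $L^p$. H\"older's inequality gives the last two bounds for $\tau$, and the isometry of $W'$ then gives the first.
\end{proof}

\subsection{Reformulation of the Hawkes process}\label{ss:reform}
Fix $k\ge0$ and $\eta\in(0,1]$; constants $C$ may depend on both. Order $\T_k$ by non-decreasing size, and restrict $\tilde\alpha$, $\tilde\alpha^{N,i}$ and the noise variables to $\T_k$. Note that $\T_0$ is empty.

We call $\xi^i=(\xi_{ji})_{j\le N}$ the row of vertex $i$. Let $v$ be an independent test row with the same law, and write $\Pp_v$, $\E_v$ for integration over $v$ alone. For $\tau\in\T_k$ define recursively
\[
a^N_\tau(v)=\frac{\chi^N_\tau}{\sqrt N}\sum_jU_jv_jP_\tau(O^j),\qquad O^i_\tau=a^N_\tau(\xi^i)+\eta\zeta^i_\tau ,
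\]
where $\chi^N_\tau$ is the indicator of $\{\frac1N\sum_jP_\tau(O^j)^2\le1+\|\tilde\alpha_\tau\|^2\}$. Let $E^N$ be the event that all $\chi^N_\tau$ equal $1$. On $E^N$ we have $a^N(\xi^i)=\tilde\alpha^{N,i}$. Write $|a|=\sum_\tau|a_\tau|$. Thanks to the indicators, Hoeffding's inequality gives, for every $c>0$, a deterministic bound
\begin{equation}\label{eq:subg}
\E_v\big[e^{c|a^N(v)|}\big]\le C(c).
\end{equation}

The data of vertex $i$ are $\mathsf Z^i=(O^i,Z^i)$. Let $\F_t$ be generated by $U$, all $O^i$, and all spikes up to time $t$. The edges are not part of this filtration. An \emph{input} is a pair $\gamma=(a,g)$ with $a\in\mathbb R^{\T_k}$ and measurable $g:[0,T]\to[0,\bar h]$. A random input is \emph{predictable} if $g$ is $(\F_t)$-predictable and each $a_\tau$ is a function of $U$ and of the $O^j_\theta$ with $\theta$ preceding $\tau$. For each fixed $v$, an example is
\[
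\gamma^N(v)=(a^N(v),g^N(v)),\qquad g^N(v)=G(X^N,Y^N(v)),\qquad Y^N(v)=\frac1{\sqrt N}\sum_jU_jv_jZ^j .
\]
The likelihood of data $\mathsf z=(o,z)$ under an input $\gamma$ is
\[
L_t(\mathsf z,\gamma)=e^{(|o|-|o-a|)/\eta}\,\exp\Big(\int_0^t(\bar h-g_s)\,ds\Big)\prod_{s\in z,\ s\le t}\frac{g_s}{\bar h}\ \le\ e^{\bar hT+|a|/\eta}.
\]
Put
\[
\ell^N_t(\mathsf z)=\E_v\big[L_t(\mathsf z,\gamma^N(v))\big],\qquad p^j_t[\gamma]=\frac{L_t(\mathsf Z^j,\gamma)}{\ell^N_t(\mathsf Z^j)} .
\]
The row without edges has positive probability and gives $g^N\equiv h(0)$, so $\ell^N>0$.

\begin{lemma}\label{l:post}\leavevmode
\begin{enumerate}
\item Given $\F_t$, the rows are independent, and $\xi^i$ has density $v\mapsto p^i_t[\gamma^N(v)]$ with respect to $\Pp_v$. The $(\F_t)$-intensity of $Z^i$ is $\lambda^i_t=\E_v\big[g^N_t\,p^i_{t-}[\gamma^N]\big]$.
\item Let $\gamma^j=(a^j,g^j)$ be predictable inputs, for $j$ in some set $\mathcal J$ of vertices. Then $\prod_{j\in\mathcal J}p^j_t[\gamma^j]$ is an $(\F_t)$-martingale with conditional mean $1$ given $U$. This remains true if the $j$th factor is multiplied by $\psi((O^j-a^j)/\eta)$, where $\psi(\zeta)=\prod_\tau\psi_\tau(\zeta_\tau)$ and each $\psi_\tau\ge0$ has mean $1$ under the Laplace law.
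\item If $k=0$, then $\E\E_v\big[p^i_t[\gamma^N]^2\big]\le e^{\bar hT}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under a reference measure $\Pp^0$, let $U$, $V$ and all $O^i_\tau$, $Z^i$ be independent. Let $U$, $V$ keep their laws, let $O^i_\tau/\eta$ be Laplace, and let $Z^i$ be Poisson with rate $\bar h$. By the change of measure for point processes \cite[Chapter VI]{Br}, the true law up to time $t$ has density $\prod_iL_t(\mathsf Z^i,\gamma^N(\xi^i))$. Given $\F_t$, the $i$th factor depends on $V$ only through $\xi^i$. This proves the first claim, and shows that the density on $\F_t$ is $\prod_i\ell^N_t(\mathsf Z^i)$. The intensity in the smaller filtration is the conditional expectation of $g^N_t(\xi^i)$ \cite[Chapter II]{Br}.

For 2., multiply by the density on $\F_t$. The result is
\[
\prod_{j\in\mathcal J}L_t(\mathsf Z^j,\gamma^j)\prod_{i\notin\mathcal J}\ell^N_t(\mathsf Z^i).
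\]
This is a finite mixture of products $\prod_{i\le N}L_t(\mathsf Z^i,\gamma^i)$ with predictable inputs, and each such product is a $\Pp^0$-martingale. Its initial value has conditional mean $1$ given $U$, as one sees by integrating out the $O_\tau$ in decreasing order. The factors $\psi$ only replace the noise density by another probability density.

If $k=0$, then $L\le e^{\bar hT}$, so $\E_v[p^i_t[\gamma^N]^2]\le e^{\bar hT}/\ell^N_t(\mathsf Z^i)$. Moreover $1/\ell^N_t(\mathsf Z^i)=p^i_t[\gamma]$ for the input $g\equiv\bar h$, and this has mean $1$.
\end{proof}

By part 2 and optional stopping, the terms with $j\ne j'$ have mean zero in the following square. For predictable inputs $\gamma,\gamma'$, real $c$ and a stopping time $\rho\le T$,
\begin{equation}\label{eq:iso}
\E\Big[\Big(\frac1{\sqrt N}\sum_jU_j\big(p^j_\rho[\gamma]-c\,p^j_\rho[\gamma']\big)\Big)^2\Big]=\frac1N\sum_j\E\Big[\big(p^j_\rho[\gamma]-c\,p^j_\rho[\gamma']\big)^2\Big].
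\end{equation}

Since $h$ may vanish, we localize. For $\varepsilon\in(0,1)$ let
\[
\pi^N_t=\Pp_v\big(g^N_s(v)\ge h_0\text{ for all }s\le t\big),\qquad\rho^N=T\wedge\inf\{t:\pi^N_t<\varepsilon\}.
\]
The process $\pi^N$ is non-increasing and left-continuous, so $\pi^N_t\ge\varepsilon$ for $t\le\rho^N$. By Cauchy--Schwarz and \eqref{eq:subg}, the $\Pp_v$-integral of $e^{-|a^N|/\eta}$ over a set of probability at least $\varepsilon$ is at least $\varepsilon^2/C$. Hence, for $t\le\rho^N$ and all $\mathsf z$ and $\gamma$,
\begin{equation}\label{eq:low}
\ell^N_t(\mathsf z)\ge\frac1{C}\Big(\frac{h_0}{\bar h}\Big)^{z_t},\qquad p^j_t[\gamma]\le\Theta_j\,e^{|a|/\eta},\qquad\Theta_j:=C\Big(\frac{\bar h}{h_0}\Big)^{Z^j_T}.
\end{equation}
Here and below, constants may depend on $\varepsilon$. Each $Z^j_T$ is dominated by a Poisson variable, so all moments of $\Theta_j$ are bounded. At time $0$ we have $p^j_0[\gamma]\le Ce^{|a|/\eta}$. Together with \eqref{eq:subg}, this bounds all moments of $a^N(\xi^i)$ and $O^i$.

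\subsection{A law of large numbers}\label{ss:lln}
We use the Aldous--Rebolledo criterion in the following form \cite[Sections VI.3--4]{JS}. Suppose that a sequence of semimartingales has tight initial values, that their drifts and predictable quadratic variations have densities bounded in $L^2(\Pp\otimes dt)$, and that their largest jumps tend to $0$ in probability. Then the sequence is $\mathcal C$-tight, that is, tight with continuous limit points.

\begin{lemma}\label{l:tight}
The sequences $X^N$, $Y^N(v)$ and $Y^{N,1}$ are $\mathcal C$-tight.
\end{lemma}

\begin{proof}
Take $k=0$. All jumps are $O(N^{-1/2})$, and the predictable quadratic variations of $X^N$ and $Y^N(v)$ have bounded densities. The $(\F_t)$-drift of $X^N$ is
\begin{equation}\label{eq:drift}
\frac1{\sqrt N}\sum_jU_j\lambda^j_t=\E_v\Big[g^N_t\,\frac1{\sqrt N}\sum_jU_j\,p^j_{t-}[\gamma^N]\Big].
\end{equation}
By \eqref{eq:iso} and Lemma~\ref{l:post}.3, its second moment is at most $\bar h^2e^{\bar hT}$. The drift of $Y^N(v)$ is $N^{-1/2}\sum_jU_jv_j\lambda^j_t$. Its second moment is at most $\bar h^2$, because $v$ is independent of everything else. Finally, for measurable $K\subset\mathcal D$, Lemma~\ref{l:post} gives
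\[
\Pp(Y^{N,1}\notin K)=\E\E_v\big[1_{\{Y^N(v)\notin K\}}\,p^1_T[\gamma^N]\big]\le\Big(e^{\bar hT}\,\E\big[\Pp_v(Y^N(v)\notin K)\big]\Big)^{1/2}.\qedhere
\]
\end{proof}

Let $\nu^N$ be the law of $(a^N(v),Y^N(v))$ under $\Pp_v$, and let $\tilde\mu^N$ be the empirical measure of $(a^N(\xi^i),Y^{N,i},O^i,Z^i)$, $i\le N$. Both are random measures.

For a path $x$, extend $\Pp'$ to a measure $\Pp^x$ as follows. Given $\omega\in\Omega'$, let $o=\tilde\alpha+\eta\zeta'$ with fresh Laplace variables $\zeta'$, and let $z$ be an independent Poisson process with intensity $g^x$. Let $\nu^x$ be the law of $(\tilde\alpha,Y^x)$, and $\tilde\mu^x$ the law of $(\tilde\alpha,Y^x,o,z)$.

\begin{lemma}\label{l:lln}
The sequence $(X^N,\nu^N,\tilde\mu^N)$ is tight, and each limit point has the form $(X,\nu^X,\tilde\mu^X)$ with continuous $X$. Moreover $\Pp(E^N)\to1$, and
\begin{equation}\label{eq:loc}
\lim_{\varepsilon\to0}\limsup_{N\to\infty}\Pp(\rho^N<T)=0 .
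\end{equation}
\end{lemma}

\begin{proof}
The mean measures of $\nu^N$ and $\tilde\mu^N$ are tight by Lemma~\ref{l:tight} and the moment bounds above. So the random measures are tight. In Steps 1 and 2 we assume either that $k=0$ or that \eqref{eq:loc} holds. Step 3 deduces \eqref{eq:loc} from the case $k=0$. This suffices, since $\rho^N$ does not depend on $k$ or $\eta$.

\smallskip\noindent{\bf Step 1: The empirical measure.}
Let $f(v)$ be an $\F_T$-measurable function of the row with $|f|\le1$. Let $\psi$ be as in Lemma~\ref{l:post}.2, bounded and continuous, and let $\kappa:[0,T]\to[0,1]$ be continuous. We claim that, in probability,
\begin{equation}\label{eq:lln}
\frac1N\sum_if(\xi^i)\,\psi(\zeta^i)\prod_{s\in Z^i}\kappa_s-\E_v\Big[f(v)\,e^{-\int_0^T(1-\kappa_s)g^N_s(v)\,ds}\Big]\to0 .
\end{equation}
Given $\F_T$, the noise $\zeta^i=(O^i-a^N(\xi^i))/\eta$ is a function of $\xi^i$. So the summands are conditionally independent and bounded, and we may replace their average by its conditional mean. By the form of $L$, this mean is
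\[
\E_v\Big[f(v)\,e^{-\int(1-\kappa)g^N}\,\frac1N\sum_i\tilde p^{\,i}_T\Big],\qquad
\tilde p^{\,i}_t=\psi\Big(\frac{O^i-a^N}\eta\Big)\,p^i_t[(a^N,\kappa g^N)]\le Cp^i_t[\gamma^N].
\]
For fixed $v$, any stopping time $\rho\le T$ and $i\ne j$, Lemma~\ref{l:post}.2 gives $\E[\tilde p^{\,i}_\rho]=\E[\tilde p^{\,i}_\rho\tilde p^{\,j}_\rho]=1$. Therefore
\[
\E\E_v\Big[\Big(\frac1N\sum_i\tilde p^{\,i}_\rho-1\Big)^2\Big]\le\frac C{N^2}\sum_i\E\E_v\big[p^i_\rho[\gamma^N]^2\big].
\]
If $k=0$, take $\rho=T$ and use Lemma~\ref{l:post}.3. Otherwise take $\rho=\rho^N$ and use \eqref{eq:subg}, \eqref{eq:low} and \eqref{eq:loc}. This proves \eqref{eq:lln}.

\smallskip\noindent{\bf Step 2: The test row.}
Let $(X,\nu,\tilde\mu,\chi)$ be a limit point of $(X^N,\nu^N,\tilde\mu^N,\chi^N)$. By Lemma~\ref{l:tight}, $X$ is continuous and $\nu$ lives on continuous paths. Apply \eqref{eq:lln} with $f$ a bounded continuous function of $(a^N(v),Y^N(v))$, for a countable determining family of test functions. We obtain the following description of $\tilde\mu$, almost surely. The pair $(a,y)$ has law $\nu$. Given this pair, $(o-a)/\eta$ has independent Laplace coordinates, and $z$ is an independent Poisson process with intensity $G(X,y)$.

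Under $\Pp_v$, the pair $(a^N(v),Y^N(v))$ is a normalized sum of independent centred terms. The mean measures of $\tilde\mu^N$ give bounded moments of all orders to $o$ and $z_T$. Hence empirical second moments converge, and Lyapunov's condition holds in probability. It follows that $\nu$ is centred Gaussian, with covariance equal to the second moments under $\tilde\mu$ of
\[
\big((\chi_\tau P_\tau(o))_{\tau\in\T_k},\ (z_t)_{t\le T}\big).
\]
Condition on the limit point and write $x$ for the value of $X$. By Lemma~\ref{l:fix}.2, $y$ has the law of $Y^x$. Suppose that $y$ and the $a_\theta$ preceding $\tau$ have the same joint law as $Y^x$ and the corresponding $\tilde\alpha_\theta$. Then $\tilde\mu(P_\tau(o)^2)=\|\tilde\alpha_\tau\|^2$, so $\chi_\tau=1$. Furthermore, for $\theta$ up to and including $\tau$,
\begin{align*}
\nu(a_\tau a_\theta)&=\big\langle P_\tau(\tilde\alpha+\eta\zeta),P_\theta(\tilde\alpha+\eta\zeta)\big\rangle=\E'[\tilde\alpha_\tau\tilde\alpha_\theta],\\
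\nu(a_\tau y_t)&=\int_0^t\big\langle P_\tau(\tilde\alpha+\eta\zeta),g^x_s\big\rangle\,ds=\E'[\tilde\alpha_\tau Y^x_t].
\end{align*}
Here we used that $\zeta$ is independent of $(\tilde\alpha,Y^x)$. By induction, $\nu=\nu^x$ and all $\chi_\tau=1$. Thus $\tilde\mu=\tilde\mu^x$ as well.

\smallskip\noindent{\bf Step 3: The stopping time.}
Take $k=0$ and a convergent subsequence, and use Skorohod's representation. The portmanteau theorem and Lemma~\ref{l:fix}.3 give $\liminf\pi^N_T\ge\Pp'(\inf_tg^X_t>h_0)>0$ almost surely. So the whole sequence $1/\pi^N_T$ is tight. As $\{\rho^N<T\}=\{\pi^N_T<\varepsilon\}$, this is \eqref{eq:loc}.
\end{proof}

\subsection{The common input}\label{ss:common}
Lemma~\ref{l:lln} leaves the law of $X$ undetermined. We now identify it, jointly with the tree statistics.

\begin{proposition}\label{p:main}
We have $(w^N,X^N,\mu^N)\Rightarrow(w,X,\mu^X)$, where $(X,W)$ has law $\Pp^*$.
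\end{proposition}

Fix $k$. By Lemmas~\ref{l:noise} and~\ref{l:tight}, we may pass to a subsequence along which $((w^N_\tau)_{\tau\in\T_k},X^N)$ converges, say to $(\hat w,X)$. Fix $\eta$ and $\varepsilon$. By Lemma~\ref{l:lln}, $(\nu^N,\tilde\mu^N)$ converges jointly to $(\nu^X,\tilde\mu^X)$. Define
\[
\Xi_t[\gamma]=\frac1{\sqrt N}\sum_jU_j\,p^j_{t\wedge\rho^N}[\gamma].
\]
The identity \eqref{eq:drift} holds for every $k$. So up to time $\rho^N$, the drift of $X^N$ is $\E_v[g^N_t\,\Xi_{t-}[\gamma^N]]$.

The space of rows changes with $N$, and we first transfer this formula to the fixed space $\Hh$. For each $\omega\in\Omega'$, the input $\hat\gamma^N(\omega)=(\tilde\alpha(\omega),g^{X^N}(\omega))$ is predictable. Thus $\Xi^N_t:=\Xi_t[\hat\gamma^N]$ is a martingale with values in $\Hh$. By \eqref{eq:iso}, \eqref{eq:low} and Doob's inequality,
\begin{equation}\label{eq:Hbound}
\E\Big[\sup_{t\le T}\|\Xi^N_t\|^2\Big]\le C .
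\end{equation}

\begin{lemma}\label{l:repl}
Fix $t\le T$. Let $\phi(a,g)=g_t$, or $\phi(a,g)=P_\tau(a)$ with $\tau\in\T_k$. Then
\[
\E_v\big[\phi(\gamma^N)\,\Xi_t[\gamma^N]\big]-\big\langle\phi(\hat\gamma^N),\Xi^N_t\big\rangle\to0\qquad\text{in }L^1 .
\]
\end{lemma}

\begin{proof}
We round inputs to a finite set. Let $m\in\mathbb N$ and $t_l=lT/m$, and let $\vartheta$ be an independent uniform variable on $[0,1)$. Define $\gamma^{(m)}$ by letting $a^{(m)}_\tau$ be $\lfloor ma_\tau+\vartheta\rfloor/m$, truncated to $[-m,m]$, and
\[
g^{(m)}_s=\frac{\bar h}m\Big\lfloor\frac{m\,g_{t_l}}{\bar h}+\vartheta\Big\rfloor\qquad\text{for }s\in(t_l,t_{l+1}],
\]
where the first interval includes $0$. Rounding preserves predictability, and $\gamma^{(m)}$ lies in a finite deterministic set $\mathcal S_m$.

Let $\gamma$ stand for $\gamma^N(v)$ or $\hat\gamma^N(\omega)$, and let $\bar\E$ integrate over all variables, including $\vartheta$ and $v$ or $\omega$. From the definition of $L$,
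\[
\big|L_s(\mathsf Z^j,\gamma)-L_s(\mathsf Z^j,\gamma^{(m)})\big|\le Ce^{|a|/\eta}(1\wedge d_j),\qquad d_j=|a-a^{(m)}|+\int_0^T|g-g^{(m)}|\,(dZ^j+ds).
\]
Combine this with \eqref{eq:iso}, \eqref{eq:low} and Cauchy--Schwarz. The exponential moments of $|a|$ are bounded, and $Z^j$ has intensity at most $\bar h$. We get
\[
\bar\E\big[(\Xi_t[\gamma]-\Xi_t[\gamma^{(m)}])^2\big]\le C\Big(\bar\E|a-a^{(m)}|+\int_0^T\bar\E|g_s-g^{(m)}_s|\,ds\Big)^{1/2},
\]
with $C$ independent of $m$. By Lemma~\ref{l:lln} in the first case and Lemma~\ref{l:fix}.1 in the second, the finite-dimensional distributions of $\gamma$ converge to those of $(\tilde\alpha,g^X)$. As $g^X$ is left-continuous, the right-hand side tends to $0$ when first $N\to\infty$ and then $m\to\infty$. The same holds for $\bar\E[(\phi(\gamma)-\phi(\gamma^{(m)}))^2]$. Both $\phi(\gamma)$ and $\Xi_t[\gamma]$ are bounded in $L^2$. It therefore suffices to prove the lemma for the rounded inputs, with $m$ fixed and averaged over $\vartheta$.

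For these, the difference equals
\[
\sum_{\gamma\in\mathcal S_m}\phi(\gamma)\,\Xi_t[\gamma]\,\Big(\Pp_{v,\vartheta}\big((\gamma^N)^{(m)}=\gamma\big)-\Pp'_\vartheta\big((\hat\gamma^N)^{(m)}=\gamma\big)\Big),
\]
where the index $\vartheta$ indicates that $\vartheta$ is integrated too. The probability over $\vartheta$ of rounding to a given $\gamma$ is a continuous function of $a$ and the values $g_{t_l}$. Both $\nu^N$ and $\nu^{X^N}$ converge to $\nu^X$, jointly with $X^N$. So each bracket tends to $0$ in probability. The brackets are bounded by $1$, and the $\Xi_t[\gamma]$ are bounded in $L^2$.
\end{proof}

For $x\in\mathcal C$ and $f\in\Hh$, put $\hat f_t=\E^x[f\mid o,\,(z_s)_{s\le t}]$. Define the operator $S^x_t$ on $\Hh$ by
\[
\langle f,S^x_tf'\rangle=\E^x\big[(f-\hat f_t)(f'-\hat f'_t)\big]=\langle f,f'\rangle-\E^x[\hat f_t\hat f'_t].
\]
It satisfies $0\le S^x_t\le1$ and depends only on $x$ up to time $t$. The martingale $\hat f$ is bounded in $L^2$ and jumps only at the points of $z$. Hence $t\mapsto\langle f,S^x_tf\rangle$ is continuous and non-increasing. The operator $S_0=S^x_0$ does not depend on $x$.

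\begin{proof}[Proof of Proposition~\ref{p:main}]\leavevmode

\noindent{\bf Step 1: Passing to the limit.}
For $f\in\Hh$ put
\[
y^j_t=\big\langle f,p^j_{t\wedge\rho^N}[\hat\gamma^N]\big\rangle,\qquad m^j_t=Z^j_{t\wedge\rho^N}-\int_0^{t\wedge\rho^N}\lambda^j_s\,ds .
\]
Then $\Xi^N(f):=\langle f,\Xi^N\rangle=N^{-1/2}\sum_jU_jy^j$. Set $M^N=N^{-1/2}\sum_jU_jm^j$. The martingales $y^j$ and $m^j$ have finite variation and jump only with $Z^j$. By \eqref{eq:low}, the possible jumps of $y^j$ are bounded by $C\Theta_j$. So $\Xi^N(f)$ and $M^N$ are $\mathcal C$-tight. By the Burkholder--Davis--Gundy inequality, their increments are bounded in $L^4$.

Along a further subsequence, the $(\F_t)$-adapted process
\[
\big(X^N_t,\ M^N_t,\ t\wedge\rho^N,\ (\Xi^N_t(f_l))_{l\ge1}\big)
\]
converges, jointly with the earlier variables, to a continuous process $(X_t,M_t,t\wedge\rho,(\Xi_t(f_l))_l)$. Let $(\mathcal G_t)$ be the usual augmentation of its natural filtration, so that $\rho$ is a stopping time. By \eqref{eq:Hbound} and Fatou's lemma, $\Xi$ takes values in $\Hh$ and satisfies the same bound. Moreover $\Xi^N(f)\Rightarrow\Xi(f)$ jointly for all $f$. By uniform integrability, $M$ and $\Xi(f)$ are $(\mathcal G_t)$-martingales.

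Write $g$, $r$, $S$ for $g^X$, $r^X$, $S^X$. By Lemma~\ref{l:repl} and dominated convergence in $t$, we may replace the drift of $X^N$ before $\rho^N$ by $\langle g^{X^N}_t,\Xi^N_t\rangle$. Expand this in $(f_l)$. The terms with $l>l_0$ contribute at most $\|\Xi^N_t\|\,(\sum_{l>l_0}\langle f_l,g^{X^N}_t\rangle^2)^{1/2}$. This is negligible when $N\to\infty$ and then $l_0\to\infty$, by \eqref{eq:Hbound} and Lemma~\ref{l:fix}.1. Hence
\begin{equation}\label{eq:XXi}
X_{t\wedge\rho}=\int_0^{t\wedge\rho}\langle g_s,\Xi_s\rangle\,ds+M_t .
\end{equation}

\noindent{\bf Step 2: Brackets and initial value.}
We show that
\begin{equation}\label{eq:br}
\begin{gathered}
{}[\Xi(f)]_t=\langle f,(S_0-S_{t\wedge\rho})f\rangle,\qquad[M]_t=\int_0^{t\wedge\rho}r_s\,ds,\\
{}[\Xi(f),M]_t=\int_0^{t\wedge\rho}\langle f,S_sg_s\rangle\,ds,
\end{gathered}
\end{equation}
and that $\Xi_0(f)$ is centred normal with variance $\|f\|^2-\langle f,S_0f\rangle$.

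Martingales which belong to different vertices have no common jumps. So the three processes
\[
\Xi^N(f)^2-\frac1N\sum_j(y^j)^2,\quad\ \Xi^N(f)M^N-\frac1N\sum_jy^jm^j,\quad\ (M^N)^2-\frac1N\sum_j\int_0^{\cdot\wedge\rho^N}\lambda^j_s\,ds
\]
are martingales, and their increments are uniformly integrable in $N$. For $t\le\rho^N$, the variables $y^j_t$ and $\lambda^j_t$ are the values at $\mathsf z=\mathsf Z^j$ of the functions
\begin{equation}\label{eq:bayes}
\frac{\langle f,L_t(\mathsf z,\hat\gamma^N)\rangle}{\ell^N_t(\mathsf z)}\qquad\text{and}\qquad\frac{\E_v[g^N_t\,L_{t-}(\mathsf z,\gamma^N)]}{\ell^N_{t-}(\mathsf z)} .
\end{equation}
These functions are determined by $(X^N,\nu^N)$, so the three averages are integrals against $\tilde\mu^N$.

Use Skorohod's representation, and fix a realization with $X=x$. Let $t^N\to t$ and $\mathsf z^N\to\mathsf z$, where $z$ has no point at $t$ or at the exceptional times of $\Phi$. For given $t$, this holds for $\tilde\mu^x$-almost every $z$. By Lemma~\ref{l:fix}.1, $L_{t^N}(\mathsf z^N,\hat\gamma^N)\to L_t(\mathsf z,(\tilde\alpha,g^x))$ in $\Hh$. By $\nu^N\to\nu^x$ and \eqref{eq:subg},
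\[
\ell^N_{t^N}(\mathsf z^N)\to\E'\big[L_t(\mathsf z,(\tilde\alpha,g^x))\big],
\]
and this limit is positive by Lemma~\ref{l:fix}.3. By Bayes' formula, the first function in \eqref{eq:bayes} thus converges to $\hat f_t$. In the same way, the second converges to $\Lambda_t=\E^x[g^x_t\mid o,\,(z_s)_{s<t}]$ for almost every $t$.

Up to time $\rho^N$, the first function is bounded by $C^{1+z_T}$ and the second by $\bar h$. The exponential moments of $z_T$ under the mean of $\tilde\mu^N$ are bounded. So the three averages converge in probability to the values at $t\wedge\rho$ of
\begin{align*}
\E^x[\hat f_t^2]&=\|f\|^2-\langle f,S^x_tf\rangle,\\
\E^x\Big[\hat f_t\Big(z_t-\int_0^t\Lambda_s\,ds\Big)\Big]&=\int_0^t\E^x\big[f\,(g^x_s-\Lambda_s)\big]ds=\int_0^t\langle f,S^x_sg^x_s\rangle\,ds,\\
\E^x\Big[\int_0^t\Lambda_s\,ds\Big]&=\int_0^tr^x_s\,ds .
\end{align*}
These limits are continuous, adapted and of finite variation. This proves \eqref{eq:br}.

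For the initial value we use McLeish's product \cite{McL}. Expanding it, Lemma~\ref{l:post}.2 and the independence of the signs give
\[
\E\Big[\prod_j\Big(1+\frac{\mathrm i\,U_jy^j_0}{\sqrt N}\Big)\Big]=1 .
\]
Since $|y^j_0|\le C$, the product is bounded and equals $\exp\big(\mathrm i\Xi^N_0(f)+\frac1{2N}\sum_j(y^j_0)^2+O(N^{-1/2})\big)$. The average $\frac1N\sum_j(y^j_0)^2$ converges to the constant $\|f\|^2-\langle f,S_0f\rangle$, and the claim follows.

\smallskip\noindent{\bf Step 3: Completing $\Xi$ to an isonormal process.}
Let $W^\circ$ be an isonormal process independent of everything so far, and put
\[
W(f)=\Xi_T(f)+W^\circ\big(S_\rho^{1/2}f\big),\qquad\mathcal E_t=\exp\Big(\mathrm i\Xi_t(f)-\tfrac12\langle f,S_{t\wedge\rho}f\rangle\Big).
\]
By \eqref{eq:br} and It\^o's formula, $d\mathcal E=\mathrm i\,\mathcal E\,d\Xi(f)$, so $\mathcal E$ is a bounded martingale. Therefore $\E[e^{\mathrm iW(f)}\mid\mathcal G_t]=\mathcal E_t$. In other words, given $\mathcal G_t$, the process $W$ is Gaussian with mean $\Xi_t$ and covariance $S_{t\wedge\rho}$. By Step 2, $\E[\mathcal E_0]=e^{-\|f\|^2/2}$. Thus $W$ is isonormal.

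The vector $g_t$ is $\mathcal G_t$-measurable. So for $l_0<l_1$,
\[
\E\Big[\Big(\sum_{l_0<l\le l_1}W(f_l)\langle f_l,g_t\rangle\Big)^2\,\Big|\,\mathcal G_t\Big]\le(1+\|\Xi_t\|^2)\sum_{l>l_0}\langle f_l,g_t\rangle^2 .
\]
Hence the series for $W(g_t)$ converges in $L^2(\Pp\otimes dt)$. Put $\Delta_t=W(g_t)-\langle g_t,\Xi_t\rangle$. Gaussian integration by parts gives
\[
\E\big[e^{\mathrm iW(f)}\Delta_t\mid\mathcal G_t\big]=\mathrm i\,\mathcal E_t\,\langle f,S_{t\wedge\rho}\,g_t\rangle .
\]
Together with \eqref{eq:br}, this yields for $s<t$
\begin{align*}
\E\big[e^{\mathrm iW(f)}(M_t-M_s)\mid\mathcal G_s\big]&=\E\big[\mathcal E_t(M_t-M_s)\mid\mathcal G_s\big]\\
&=\E\Big[\int_{s\wedge\rho}^{t\wedge\rho}\mathrm i\,\mathcal E_u\langle f,S_ug_u\rangle\,du\,\Big|\,\mathcal G_s\Big]
=\E\Big[e^{\mathrm iW(f)}\int_{s\wedge\rho}^{t\wedge\rho}\Delta_u\,du\,\Big|\,\mathcal G_s\Big].
\end{align*}
As $f$ is arbitrary, $\tilde M=M-\int_0^{\cdot\wedge\rho}\Delta_u\,du$ is a continuous martingale for the filtration $\mathcal G_t\vee\sigma(W)$. Its quadratic variation is $\int_0^{\cdot\wedge\rho}r_s\,ds$. By \eqref{eq:XXi},
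\[
\tilde M_t=X_{t\wedge\rho}-\int_0^{t\wedge\rho}W(g_s)\,ds .
\]
Define $B=\int r^{-1/2}d\tilde M$ up to time $\rho$, and continue it with an independent Brownian motion. Then $(X,W,B)$ solves \eqref{eq:X} on $[0,\rho]$. By Lemma~\ref{l:uniq}, the total variation distance between the law of $(X,W)$ and $\Pp^*$ is at most
\begin{equation}\label{eq:tv}
\Pp(\rho<T)\le\limsup_{N\to\infty}\Pp(\rho^N<T).
\end{equation}

\noindent{\bf Step 4: The tree statistics.}
In this step, $O(\eta)$ denotes a bound in $L^2$ whose constant depends only on $k$ and $q$. Let $\tau\in\T_k$ and $f=P_\tau(\tilde\alpha)$. On the event $E^N\in\F_0$ we have
\[
\tilde w^N_\tau=\frac1{\sqrt N}\sum_jU_jP_\tau(a^N(\xi^j)).
\]
Given $\F_0$, the summands are independent. The conditional mean is $\E_v[P_\tau(a^N)\,\Xi_0[\gamma^N]]$, and by Lemma~\ref{l:repl} it differs from $\Xi^N_0(f)$ by a term which tends to $0$. The conditional variance is at most
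\[
\frac1N\sum_j\E\big[(P_\tau(\tilde\alpha^{N,j})-P_\tau(O^j))^2\mid\F_0\big],
\]
and $O^j=\tilde\alpha^{N,j}+\eta\zeta^j$ on $E^N$. Since $\Pp(E^N)\to1$, Lemma~\ref{l:noise} and Fatou's lemma give $\hat w_\tau-\Xi_0(f)=O(\eta)$. By Step 3,
\[
\E\big[(W(f)-\Xi_0(f))^2\big]=\langle f,S_0f\rangle\le\E^x\big[(P_\tau(\tilde\alpha)-P_\tau(o))^2\big].
\]
So Lemma~\ref{l:noise} also gives $W(f)-\Xi_0(f)=O(\eta)$ and $W(f)-W(e_\tau)=O(\eta)$. Altogether,
\[
\hat w_\tau-W(e_\tau)=O(\eta).
\]
The law of $(\hat w,X)$ does not depend on $\eta$ or $\varepsilon$. Let both tend to $0$, and use \eqref{eq:tv} and \eqref{eq:loc}. We find that $(\hat w,X)$ has the law of $((W(e_\tau))_{\tau\in\T_k},X)$ under $\Pp^*$.

Finally, restrict the tree coordinates of $\mu^N$ and $\mu^X$ to $\T_k$. By Lemma~\ref{l:noise}, on $E^N$ the bounded Lipschitz distance between $\mu^N$ and the $(a,y,z)$-marginal of $\tilde\mu^N$ is $O(\eta)$. The same holds for $\mu^X$ and $\tilde\mu^X$. So Lemma~\ref{l:lln} gives the joint convergence of $\mu^N$ to $\mu^X$. Since $k$ and the subsequence were arbitrary, the proof is complete.
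\end{proof}

\subsection{Proof of Theorem~\ref{T2} and Corollary~\ref{cor}}\label{ss:final}
We return to the map $\Phi$ of Section~2 and the vertex space $\Omega'=\mathbb R^\T\times\Omega_0$ of Section~3.

\begin{proof}[Proof of Theorem~\ref{T2}]\leavevmode

\noindent{\bf Step 1: Two runs on one graph.}
For a path $y$ on $[0,2T]$, let $y^1$ be its restriction to $[0,T]$ and let $y^2=y_{T+\cdot}-y_T$. Let $\Phi''y$ equal $\Phi y^1$ on $[0,T]$ and $(\Phi y^2)_{\cdot-T}$ on $(T,2T]$. This map satisfies the conditions stated at \eqref{eq:Phi}. Given $(U,V)$, the two halves $\mathcal X^{N,1}$, $\mathcal X^{N,2}$ of the corresponding process are independent copies of $\mathcal X^N$.

Let $\Omega''=\mathbb R^\T\times\Omega_0\times\Omega_0\times\Omega_1$, where $\Omega_1$ carries the Laplace variables and one more independent standard normal sequence. For $l=1,2$, embed $\Hh$ isometrically in $L^2(\Omega'')$ by
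\[
(\iota_lf)(\alpha,\omega_1,\omega_2,\cdot)=f(\alpha,\omega_l).
\]
Then $\iota_1e_\tau=\iota_2e_\tau$. If $f$ and $f'$ are orthogonal to all $e_\tau$, they have conditional mean zero given $\alpha$, because the $e_\tau$ span $L^2(\mathbb R^\T)$. Hence $\iota_1f\perp\iota_2f'$. We can therefore define an isonormal process $W''$ by $W''(\iota_lf)=\iota_l(W'(f))$, using the normal sequence on $\Omega_1$ for the orthogonal complement. With $B''$ the concatenation of the two Brownian motions, $\Omega''$ is a vertex space.

Proposition~\ref{p:main} applies to $\Phi''$ and $\Omega''$. The law of the model is invariant under relabelling of the vertices, and $(w^N,X^N,\mu^N)$ is unchanged by it. So for bounded continuous $\phi_0,\dots,\phi_n$,
\[
\E\Big[\phi_0(w^N,X^N,\mu^N)\prod_{i\le n}\phi_i(\alpha^{N,i},Y^{N,i},Z^{N,i})\Big]=\E\Big[\phi_0(w^N,X^N,\mu^N)\prod_{i\le n}\mu^N(\phi_i)\Big]+O\Big(\frac1N\Big).
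\]
It follows that $(\Gamma^N,\mathcal X^{N,1},\mathcal X^{N,2})$ converges, jointly with the empirical measure, to $(\Gamma,\mathcal X^1,\mathcal X^2)$. Here $\mathcal X^1$, $\mathcal X^2$ are the halves of the limit system on $[0,2T]$.

\smallskip\noindent{\bf Step 2: The limit factorizes.}
The concatenation of $\iota_1Y^{x^1}$ and $\iota_2Y^{x^2}$ solves \eqref{eq:Y} on $\Omega''$. By uniqueness, $g^x=\iota_lg^{x^l}$ and $r^x=r^{x^l}$ on the $l$th half. The processes $W\circ\iota_1$ and $W\circ\iota_2$ are isonormal over $\Hh$. They agree on the $e_\tau$ and are independent on the remaining basis vectors. The same holds for each $W^i$.

So under $\Q$ the two halves are conditionally independent and identically distributed given $\Gamma$. The density $R$ is the product of the densities of the two halves, and each factor has conditional mean $1$ given $\Gamma$. Hence, in the limit system, $\mathcal X^1$ and $\mathcal X^2$ are conditionally independent given $\Gamma$, each with law $\mathcal L(\mathcal X\mid\Gamma)$. Restricting to the first half proves part 1.

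\smallskip\noindent{\bf Step 3: The quenched law.}
Let $F$ and $\Psi$ be bounded and continuous. By Steps 1 and 2,
\begin{align*}
\E\Big[\big(\E[F(\mathcal X^N)\mid U,V]-\Psi(\Gamma^N)\big)^2\Big]
&=\E\Big[\prod_{l=1,2}\big(F(\mathcal X^{N,l})-\Psi(\Gamma^N)\big)\Big]\\
&\to\E\Big[\big(\E[F(\mathcal X)\mid\Gamma]-\Psi(\Gamma)\big)^2\Big].
\end{align*}
We may take $\Psi=\Pi_kF$. Indeed, when finitely many coordinates of $W$ are prescribed, $W(u_t)$ is still conditionally Gaussian, with bounded mean and variance at most $\bar h$. So the expectation in \eqref{eq:nov} stays finite, and $R$ has mean $1$ for every choice of the prescribed numbers. It follows that $\Pi_kF(\Gamma)$ is the conditional expectation of $F(\mathcal X)$ given the coordinates of $\Gamma$ indexed by $\T_k$. Moreover, $\log R$ is a quadratic polynomial in the prescribed numbers, so $R$ is continuous in $L^1(\Q)$ by Scheff\'e's lemma. The paths $Y^i$ are affine in them, and the law of a Poisson process is continuous in its intensity. Thus $\Pi_kF$ is continuous.

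With this choice, the limit above tends to $0$ as $k\to\infty$ by martingale convergence. This is part 2. Together with $\Gamma^N\Rightarrow\Gamma$, it gives the joint convergence of $\Gamma^N$ and finitely many conditional expectations $\E[F(\mathcal X^N)\mid U,V]$. The random measures $\mathcal L(\mathcal X^N\mid U,V)$ are tight because their means are. Part 3 follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Condition on $X=x$ and put $I_t=\Phi(qx+\sigma Y^x)_t$. Under $\Pp'$, the variable $I_t$ is jointly Gaussian with $\alpha$. Its variance is at least $\sigma^2\int_0^t\varphi(t-s)^2r^x_s\,ds>0$, so $h_t$ is smooth. By \eqref{eq:Y},
\[
\kappa_\theta:=\operatorname{Cov}(I_t,\alpha_\theta)=\sigma\int_0^t\varphi(t-s)c_\theta(s)\,ds .
\]
For finitely supported $(s_\theta)$, a Gaussian change of measure gives
\[
\E'\Big[h(I_t)\prod_\theta e^{s_\theta\alpha_\theta-s_\theta^2/2}\Big]=h_t\Big(\sum_\theta s_\theta\kappa_\theta\Big).
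\]
Insert $e^{sa-s^2/2}=\sum_ms^mH_m(a)/\sqrt{m!}$ and compare Taylor coefficients. This proves part 1.

Under the assumptions of part 2, we have $h_t'(0)>0$ and $c_\bullet=r^X>0$. By induction, $c_\tau(t)>0$ for every path $\tau$ rooted at one end and all $t>0$. Hence $\E[\alpha^i_\tau Y^i_t]=\E[\int_0^tc_\tau(s)\,ds]>0$. Also
\[
\langle e_\tau,Ae_\tau\rangle=\int_0^T\frac{c_\tau(t)^2}{r^X_t}\,dt>0 .
\]
By Theorem~\ref{T1}.3, $\operatorname{Var}(w_\tau\mid X)=\langle e_\tau,(1+A)^{-1}e_\tau\rangle<1$, so $X$ and $w_\tau$ are dependent. If $\mathcal L(X\mid\Gamma)$ were a function of finitely many coordinates, then $X$ would be independent of each of the other coordinates. This fails for long paths.
\end{proof}

\end{document}
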